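# The Price of Resource Monotonicity When Protected Groups Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Gölz, Kahng, and Procaccia showed that resource monotonicity is free when a limited good is allocated subject to equalized odds: optimal allocations can be chosen so that nobody loses as the supply grows. Their protected groups are disjoint. We ask what the axiom costs when groups overlap, as they do when both race and sex are protected. If the groups cut the population into $m$ cells, the worst-case loss in efficiency is a factor of $2^{\Theta(m)}$. The upper bound is independent of the classifier, the base rates, and the population size, and the lower bound needs only two protected attributes. We also characterize the patterns of overlap for which the axiom remains free, and we show that no bound in terms of $m$ exists once there are three outcome types.

## 1 Introduction

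A college that awards financial aid may have to make promises before it knows its final budget. If more money arrives, it should not have to take aid away from anyone. In fair division, this requirement is called *resource monotonicity*. The college may also be bound by *equalized odds* [8]: among students who will graduate, and separately among those who will not, every protected group must receive the same mean award.

Gölz, Kahng, and Procaccia [7] proved that these requirements fit together perfectly. A single resource-monotone rule gives an optimal equalized-odds allocation at every budget. Their construction first finds the optimal mean awards and then implements them in one group at a time, which is possible because each agent belongs to exactly one group.

With two protected attributes, this is no longer the case, and the conclusion fails. We give an example with two binary attributes and 47 applicants, two of whom are certain to graduate and receive full awards at a budget of 5. At a budget of 31, every optimal allocation cuts their awards in half. Avoiding such paradoxes therefore has a cost, and we ask: *How much efficiency must an equalized-odds rule give up to be resource monotone when protected groups overlap?*

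Our main result is that the worst-case loss is a factor of $2^{\Theta(m)}$, where $m$ is the number of combinations of group memberships that occur in the population. In particular, for any fixed collection of groups, resource monotonicity costs only a constant factor, however many scores the classifier uses and however rare positive agents are. This contrasts with population monotonicity, whose cost is unbounded already for two disjoint groups [7, Theorem 4].

Two further results mark the limits of this statement. Monotonicity is always free precisely when the membership vectors are affinely independent. With three outcome types instead of two, its cost is unbounded even for two disjoint groups.

To our knowledge, the only previous bound on this cost is that of [7]. Kearns et al. [12] and Yang et al. [14] study overlapping groups for a single classification task. Goethals et al. [6] and Bachmat and Livni Navon [1] bound the cost of fairness at a given budget, without relating allocations across budgets. Nachum and Jiang [13] observe non-monotonicity in the fairness tolerance, and Divol and Gaucher [5] study when optimal group-blind classifiers under demographic parity are nested. Kawase et al. [11] show that resource monotonicity conflicts with Pareto optimality and approximate envy-freeness for indivisible goods. Comparing a chain of solutions with the optimum at every budget is the subject of incremental maximization [3], from which we take the standard device of geometrically spaced budgets. Our lower bound adapts the folding construction of Ben-Tal and Nemirovski [2] (see also [10]) and encodes a linear system as a two-commodity flow, in the spirit of Itai [9].

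## 2 Our Model

We use the model of [7], except that the $q$ groups may overlap. Each agent has a *membership vector* in $\{0,1\}^q$, and the agents with a given vector form a *cell*. Let $m$ be the number of nonempty cells.

Agents are *positive* or *negative*. A calibrated classifier divides each cell $c$ into finitely many *buckets* $(c,p)$. Such a bucket contains $d_c^p>0$ agents, a fraction $p$ of whom are positive. An *allocation* is a vector $\ell=(\ell_c^p)$ with $0\le \ell\le d$, and the members of a bucket share its amount equally.

For any vector $\ell\ge0$, define its *yield* in cell $c$ by
$$z_c=(z_c^+,z_c^-):=\sum_p \ell_c^p\,(p,1-p).$$
These are the amounts given to the positive and negative agents of the cell. Write $|\cdot|$ for the sum of all coordinates of a vector. The *cardinality* of $\ell$ is $|\ell|=|z|$, and its *efficiency* is $\operatorname{eff}(\ell):=\sum_c z_c^+$.

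The yield of $d$ in cell $c$ is denoted by $e_c=(D_c^+,D_c^-)$, and $D_c:=|e_c|$. Dropping the subscript from $D_c^+$, $D_c^-$, or $D_c$ means summing over all cells. We assume $D^+,D^->0$.

### 2.1 Equalized Odds for Overlapping Groups

Let $x:=\sum_c z_c^+/D^+$ and $y:=\sum_c z_c^-/D^-$ be the mean allocations to positive and negative agents. A vector $\ell\geq0$ satisfies equalized odds, or is *fair*, if for every group $g$,
$$\sum_{c\subseteq g}(z_c^+-xD_c^+)=0\qquad\text{and}\qquad\sum_{c\subseteq g}(z_c^--yD_c^-)=0. \tag{1}$$
If the groups are the values of several attributes, this is equalized odds for each attribute. Note that (1) is a homogeneous linear system in the yields, and that $d$ is fair.

### 2.2 The Price of Resource Monotonicity

A *monotone rule* assigns to every budget $k\in[0,D]$ a fair allocation $\ell(k)$ of cardinality $k$, such that $\ell(k)\le\ell(k')$ whenever $k\le k'$. Any chain $0\le\ell^1\le\dots\le\ell^J\le d$ of fair allocations extends to a monotone rule by linear interpolation.

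Let $\mathrm{OPT}(k)$ be the largest efficiency of a fair allocation of cardinality $k$. As the value of a linear program, $\mathrm{OPT}$ is concave and piecewise linear. Interpolating toward $d$ shows that it is nondecreasing. The *price* of an instance is the infimum of all $\rho$ for which some monotone rule satisfies
$$\operatorname{eff}(\ell(k))\ge \mathrm{OPT}(k)/\rho\qquad\text{for all }k.$$
Theorem 2 of [7] states that, if the groups partition the agents, some monotone rule attains $\mathrm{OPT}(k)$ for all $k$.

## 3 Geometry of a Single Cell

Fix a cell $c$ and write $e:=e_c$. The yields of its allocations form a convex polygon $Z$, an unnormalized version of the set $S_g$ of [7]. We will choose points on its border that generate everything we need and have a small total weight under any weighting of the buckets.

Fix a sign $\sigma\in\{+1,-1\}$ and define the *gap*
$$\delta(z):=\sigma\,(D_c^-z^+-D_c^+z^-).$$
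It vanishes exactly on the multiples of $e$. Let $\xi^*:=\max_Z\delta$. For $\xi\in[0,\xi^*]$, let $Y(\xi)$ be the point of $Z$ with gap $\xi$ and least cardinality. The function $\psi(\xi):=|Y(\xi)|$ is convex and piecewise linear, with $\psi(0)=0$. In the linear coordinates $(\delta,|\cdot|)$, we have $Y(\xi)=(\xi,\psi(\xi))$.

If $z\in Z$ and $0<\xi\le\delta(z)$, then $\frac{\xi}{\delta(z)}z$ lies in $Z$ and has gap $\xi$. Hence
$$z=\tfrac{\delta(z)}{\xi}\,Y(\xi)+u\,e\qquad\text{for some }u\ge0. \tag{2}$$
Taking $z=Y(\xi')$, and noting that $Y(0)=0$, we obtain for all $0\le\xi\le\xi'\le\xi^*$ that
$$Y(\xi)=\nu\,Y(\xi')-\kappa\,e\qquad\text{for some }\nu,\kappa\ge0. \tag{3}$$

**Lemma 1.** *There are $0=\xi_0\le\xi_1\le\dots\le\xi_r=\xi^*$, with $r\geq1$, whose* landmarks *$T_s:=Y(\xi_s)$ have the following properties.*

*(a) If $\xi\in[\xi_{s-1},\xi_s]$, then $Y(\xi)=\alpha T_{s-1}+\beta T_s$ for some $\alpha,\beta\ge0$ with $\alpha+\beta\le2$.*

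*(b) For any weights $w\ge0$ on the buckets of the cell, there are vectors $B_s\ge0$ with yields $T_s$ such that $\sum_s w\cdot B_s\le5\,w\cdot d_c$.*

*Proof.* If $\xi^*=0$, take $r=1$ and $B_0=B_1=0$. Otherwise, let $\xi_1$ be the end of the first linear piece of $\psi$. Then $\psi(\xi)/\xi$ is strictly increasing for $\xi\ge\xi_1$. So for $\xi_1\le a<b\le\xi^*$ and $\xi\in[a,b]$, we can write $Y(\xi)=\alpha Y(a)+\beta Y(b)$ uniquely, and $\alpha,\beta\ge0$. Let $\mu(a,b)$ be the maximum of $\alpha+\beta$ over $\xi\in[a,b]$. It is continuous in $b$ and equals 1 when $\psi$ is affine on $[a,b]$.

For $s\ge2$ and $\xi_{s-1}<\xi^*$, let $\xi_s$ be the least $b$ with $\mu(\xi_{s-1},b)=2$, or $\xi^*$ if there is none. Every step but the last passes a breakpoint of $\psi$, so the process ends. Property (a) holds by construction.

For (b), write $[t]_+:=\max\{t,0\}$. We first show that every linear function $f$ on the plane satisfies
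$$\sum_s[f(T_s)]_+\le5\max_Zf=5\sum_pd_c^p\,[f(p,1-p)]_+. \tag{4}$$
The function $f(Y(\xi))$ is concave or convex and vanishes at 0. Thus $\varphi(\xi):=[f(Y(\xi))]_+$ is nondecreasing up to some $\hat\xi$ and nonincreasing afterwards. For $2\le s\le r-1$, the equality $\mu(\xi_{s-1},\xi_s)=2$ provides a $\xi\in[\xi_{s-1},\xi_s]$ with
$$\varphi(\xi)\ge2\min\{\varphi(\xi_{s-1}),\varphi(\xi_s)\}.$$
It follows that $\varphi(\xi_s)\ge2\varphi(\xi_{s-1})$ if $\xi_s\le\hat\xi$, and that $\varphi(\xi_{s-1})\ge2\varphi(\xi_s)$ if $\xi_{s-1}\ge\hat\xi$. The terms with $s<r$ therefore sum to at most $2\max_Zf$ on each side of $\hat\xi$. Adding the term $s=r$ proves (4).

We now pass from these inequalities to convex functions, as in Blackwell's comparison of two-state experiments [4]. On the cone generated by $Z$, let $\omega(z)$ be the least weight of a nonnegative vector with yield $z$, and let $B_s$ attain $\omega(T_s)$. The function $p\mapsto\omega(p,1-p)$ is nonnegative, convex, and piecewise linear. It is therefore a finite sum of positive parts of affine functions: one for its minimum value, and one for each change of slope as we move away from a minimizer. By homogeneity, $\omega=\sum_i[f_i]_+$ for linear functions $f_i$. Summing (4) over these functions gives
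$$\sum_s\omega(T_s)\le5\sum_pd_c^p\,\omega(p,1-p)\le5\,w\cdot d_c.\qquad\square$$

## 4 Combining Overlapping Groups with Resource Monotonicity

### 4.1 When Monotonicity Is Free

We first show that the theorem of [7] extends only to patterns of overlap for which fairness between groups already implies fairness between cells.

**Theorem 2.** *Let $X\subseteq\{0,1\}^q$. Every instance with membership vectors in $X$ has a monotone rule attaining $\mathrm{OPT}(k)$ for all $k$ if and only if $X$ is affinely independent.*

*Proof.* The vectors $(z_c^+-xD_c^+)_c$ and $(z_c^--yD_c^-)_c$ each sum to zero. So (1) says that both are affine dependencies among the membership vectors. If $X$ is affinely independent, both must vanish. Fairness is then equalized odds between the disjoint cells, and [7, Theorem 2] applies. (For a single cell, allocate in order of decreasing $p$.)

Otherwise, take a minimal dependent subset of $X$ and an integer dependency $\zeta$ on it, which is unique up to scaling. No vertex of the cube is a convex combination of other vertices, so $\zeta$ has at least two positive entries. Consider three populations:

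| Population | Agents with $p=1$ | Agents with $p=1/2$ | Agents with $p=0$ |
|---|---|---|---|
| A | 2 | 0 | 0 |
| B | 3 | 6 | 0 |
| C | 0 | 12 | 6 |

Put $|\zeta_c|$ copies of one population into each cell $c$ of the subset. Use A for one cell with $\zeta_c>0$, B for the other such cells, and C for the cells with $\zeta_c<0$.

In a fair allocation, the two dependencies are $s\zeta$ and $t\zeta$ for some $s$ and $t$. Since A has no negative agents, $t=0$, so negative agents receive a mean of $y$ in every cell. Per copy, the positive agents of A receive $2x+s$, and those of B and C receive
$$6x+s\le3+3y\qquad\text{and}\qquad6x-s\le12y,$$
respectively. Hence $x\le(1+5y)/4$. Equality forces $s=(3-9y)/2$, in which case each agent of A receives $x+s/2=1-y$.

Equality is attainable for every $y\in[0,1/2]$. Give $1-y$ per agent in A, give 1 and $y$ per agent in the two buckets of B, and give $2y$ and 0 per agent in those of C. This allocation is optimal for its cardinality, since a larger $x$ would require a smaller $y$. Its cardinality increases with $y$. Thus, in every optimal allocation, the agents of A lose as the budget grows over this range. $\square$

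For two binary attributes, put A and B in opposite cells and C in the other two. This is the example from the introduction, with budget $k=5+52y$.

### 4.2 Upper Bound

**Theorem 3.** *Every instance with $m$ cells has price at most $252\,(m+1)^2\,16^m$.*

*Proof sketch.* The full proof is in Appendix A. Consider the budgets at which $\mathrm{OPT}$ doubles. We want a fair, efficient increment for each, such that all increments together use each bucket only a bounded number of times. Optimal allocations will not do, since arbitrarily many of them may use the same bucket.

By duality, it suffices to bound the total weight of the increments for any given bucket weights. In each cell, we build an increment from two consecutive landmarks and the uniform allocation. Averaging lets us arrange that the landmarks only move forward as the budget grows. We sort the increments into $16^m$ classes by their signs and by which coefficients vanish. By (3), a small multiple of an earlier increment can be subtracted from a later one in the same class. This barely reduces efficiency, so at an optimum it cannot save much weight. Most of the earlier increment's weight must therefore lie on landmarks that are being retired, and Lemma 1 bounds the total weight of these. $\square$

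When there are many more cells than groups, the same proof gives more.

**Corollary 4.** *If $m\ge2q+1$, the price is at most $252\,m(m+1)^2\binom{m}{2q+1}16^{2q+1}$. In particular, the price is $2^{O(q^2)}$ for any $q$ groups, and $2^{O(q\log q)}$ if the groups are the values of a bounded number of attributes.*

### 4.3 Lower Bound

The number of classes in the upper bound is exponential, and the next theorem shows that an exponential factor is necessary.

**Theorem 5.** *For every integer $h\ge1$, there is an instance with two protected attributes, $52h+56$ groups, and at most $66h+68$ cells whose price is at least $2^{h/2}/3$.*

In the construction, given in Appendix B.1, there are $2^h$ budgets whose efficient allocations all rely on one small bucket to meet the fairness constraints. A monotone rule cannot reuse the part of this bucket that it has spent at earlier budgets. Theorems 3 and 5 together show that **the worst-case price over instances with at most $m$ cells is $2^{\Theta(m)}$**.

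## 5 Outcome Types and Base Rates

Lemma 1 relies on yields being two-dimensional. Suppose instead that there are two types of negative agents, such as early and late defaulters. The classifier now assigns a probability to each of the three types, and equalized odds requires equal mean allocations across groups for each type. We prove the following in Appendix B.2.

**Proposition 6.** *With three outcome types, the price is unbounded, even for two disjoint groups that have the same number of agents of each type.*

All of our lower bounds use very rare positive agents. This is unavoidable, whatever the groups and outcome types.

**Proposition 7.** *If $D^+/D\ge R^{-R}$ for an integer $R\ge2$, then the price is at most $R$.*

*Proof.* For $i=1,\dots,R$, let $\ell^i$ be a most efficient fair allocation among those with $\operatorname{eff}(\ell)\ge R^{-i}|\ell|$. Interpolate the chain whose $i$th element is $(\ell^1+\dots+\ell^i)/R$.

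Given $k>0$, take the least $i\ge1$ with $\mathrm{OPT}(k)\ge R^{-i}k$. Uniform allocation shows that $i\le R$. We have $\operatorname{eff}(\ell^i)\ge\mathrm{OPT}(k)$ and $\mathrm{OPT}(k)\le R^{1-i}k$. If the rule has reached the $i$th element at budget $k$, its efficiency is at least $\mathrm{OPT}(k)/R$. Otherwise, its allocation is a nonnegative combination of $\ell^1,\dots,\ell^i$, so its efficiency is at least $R^{-i}k\ge\mathrm{OPT}(k)/R$. $\square$

## 6 Discussion

The perfect compatibility of equalized odds and resource monotonicity depends on both disjoint groups and binary outcomes. With binary outcomes, overlapping groups cost a factor bounded in terms of the groups alone. With a third outcome type, there is no such bound.

The paradox of Theorem 2 arises in small populations with moderate base rates. The exponential price, however, requires doubly exponentially small base rates by Proposition 7, so Theorem 5 should not be read as a prediction about real data. We have not determined the base of the exponential, which our bounds place between $2^{1/132}$ and 16. The exact worst-case price for two binary attributes also remains open.

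# Appendix

## A Formal Proof of Theorem 3

### A.1 Reduction to Weighted Increments

For $j=1,\dots,J$, let $k_j$ be the least budget with $\mathrm{OPT}(k_j)=2^{j-J}D^+$. Take $J$ large enough that $\mathrm{OPT}$ is linear on $[0,k_1]$. Concavity gives $k_j\le k_{j+1}/2$. Set
$$v_j:=\mathrm{OPT}(k_j)/(m+1)^2,\qquad K:=63\cdot16^m.$$
We will find fair vectors $\Delta^j\ge0$ with $|\Delta^j|\le k_j$ such that
$$\operatorname{eff}(\Delta^j)\ge v_j/2\ \text{ for all }j,\qquad\sum_j\Delta^j\le Kd. \tag{5}$$

This suffices. The vectors $\ell^j:=\frac1K\sum_{i\le j}\Delta^i$ form a chain of fair allocations with $|\ell^j|\le k_j$ and $\operatorname{eff}(\ell^j)\ge v_j/(2K)$. Consider the interpolating rule. For $k\ge k_1$, the largest $j$ with $k_j\le k$ satisfies $\mathrm{OPT}(k)\le2\,\mathrm{OPT}(k_j)$, and the rule has reached $\ell^j$. For $k\le k_1$, the rule has efficiency at least $(k/k_1)\operatorname{eff}(\ell^1)$, while $\mathrm{OPT}(k)=(k/k_1)\mathrm{OPT}(k_1)$. So the price is at most $4K(m+1)^2$, as claimed.

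The tuples of fair vectors $\Delta^j\ge0$ with $|\Delta^j|\le k_j$ form a compact convex set. By the separating hyperplane theorem, one of them satisfies (5) provided that, for all multipliers $\theta_j\ge0$ and bucket weights $w\ge0$, one of them satisfies
$$\sum_j\big(\theta_j\operatorname{eff}(\Delta^j)-w\cdot\Delta^j\big)\ge\Theta/2-KW, \tag{6}$$
where $\Theta:=\sum_j\theta_jv_j$ and $W:=w\cdot d$. Fix $\theta$ and $w$, and let $W_c:=\sum_pw_c^pd_c^p$.

### A.2 Plans

For each $j$, fix an optimal allocation for $k_j$, and choose signs $\sigma^j=(\sigma_c^j)_c$ that make all of its gaps nonnegative. When we work with index $j$, the objects $\delta_c$, $Y_c$, $\xi_{c,s}$, and $T_{c,s}$ of Section 3 refer to the sign $\sigma_c^j$.

Let $Q_j$ be the convex set of yields of fair allocations with cardinality at most $k_j$ and all gaps nonnegative. Let $X_c^j:=\max_{z\in Q_j}\delta_c(z_c)$, and let $s(c,j)$ be the least $s\ge1$ with $X_c^j/(m+1)\le\xi_{c,s}$. If $i<j$ and $\sigma^i=\sigma^j$, then $Q_i\subseteq Q_j$, and so
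$$s(c,i)\le s(c,j)\qquad\text{for all }c. \tag{7}$$

A *$j$-plan* is a nonnegative vector $\pi=(\alpha_c,\beta_c,u_c)_c$ whose yields
$$z_c:=\alpha_cT_{c,s(c,j)-1}+\beta_cT_{c,s(c,j)}+u_ce_c$$
satisfy (1) and the upper bounds
$$\alpha_c+\beta_c\le2,\qquad|z_c|\le D_c,\qquad|z|\le k_j,\qquad\operatorname{eff}(\pi):=\sum_cz_c^+\le v_j. \tag{8}$$
The $j$-plans form a nonempty compact polytope.

**Lemma 8.** *Some $j$-plan has efficiency $v_j$.*

*Proof.* Let $\bar z\in Q_j$ be the average of $m+1$ points: the yield of the chosen optimal allocation, and a point attaining $X_c^j$ for each $c$. Then $z:=\bar z/(m+1)$ has efficiency at least $v_j$.

If $X_c^j=0$, then $z_c$ is a nonnegative multiple of $e_c$. Otherwise, $\xi:=X_c^j/(m+1)$ satisfies $\xi\le\delta_c(\bar z_c)\le(m+1)\xi$. By (2), $z_c=\lambda Y_c(\xi)+ue_c$ with $0\le\lambda\le1$ and $u\ge0$. Lemma 1(a) now supplies coefficients with $\alpha_c+\beta_c\le2$. Scaling down to efficiency $v_j$ gives a plan. $\square$

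Let $B_{c,s}$ be the vectors from Lemma 1(b), and let $b_{c,s}$ be their weights. Define
$$\operatorname{wt}_j(\pi):=\sum_c\Big(\alpha_cb_{c,s(c,j)-1}+\beta_cb_{c,s(c,j)}+W_c\frac{|z_c|}{D_c}\Big).$$
A $j$-plan is realized by the vector $\Delta$ with $\Delta_c=\alpha_cB_{c,s(c,j)-1}+\beta_cB_{c,s(c,j)}+u_cd_c$. This vector is fair and has the cardinality and efficiency of the plan. Since $u_c\le|z_c|/D_c$, it satisfies $w\cdot\Delta\le\operatorname{wt}_j(\pi)$. For $t\ge0$, put
$$\Phi(t):=\sum_j\ \max_{j\text{-plans }\pi}\big(\theta_j\operatorname{eff}(\pi)-t\operatorname{wt}_j(\pi)\big).$$
This function is continuous, and $\Phi(0)=\Theta$ by Lemma 8. To prove (6), it is enough to show that $\Phi(1)\ge\Theta/2-KW$.

### A.3 The Exchange Argument

**Lemma 9.** *Let $t>0$, and let $\pi^1,\dots,\pi^J$ attain the maxima in $\Phi(t)$. For every integer $n\ge1$,*
$$t\sum_j\operatorname{wt}_j(\pi^j)\le21\cdot16^m\,n\,t\,W+2^{-n}\Theta.$$

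*Proof.* Put two indices in the same class if they have the same sign vector, their plans have the same set of nonzero coordinates, and they are congruent modulo $n$. There are at most $2^m\cdot8^m\cdot n$ classes. Fix one.

Say that cell $c$ *expires* at an index $i$ of the class if $i$ is the last index, or if the next index $j$ has $s(c,j)>s(c,i)$. Let
$$E_i:=2\sum_{c\text{ expires at }i}\big(b_{c,s(c,i)-1}+b_{c,s(c,i)}\big).$$
By (7), the values $s(c,i)$ at which a given cell expires are distinct. Lemma 1(b) therefore gives $\sum_iE_i\le20W$ over the class. For the last index $i$, the bounds (8) give
$$\operatorname{wt}_i(\pi^i)\le E_i+W. \tag{9}$$

Now let $i<j$ be consecutive in the class, and let $z^i,z^j$ be the yields of their plans. For small $\gamma>0$, we construct a $j$-plan with yield $z^j-\gamma z^i$.

In a cell that does not expire at $i$, both plans use the same landmarks, and we subtract $\gamma$ times the coefficients of $\pi^i$ from those of $\pi^j$. In an expiring cell, (3) provides $\nu,\nu',\kappa,\kappa'\ge0$ with
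$$T_{c,s(c,i)-1}=\nu\,T_{c,s(c,j)-1}-\kappa\,e_c,\qquad T_{c,s(c,i)}=\nu'\,T_{c,s(c,j)}-\kappa'\,e_c.$$
There we use the coefficients
$$\big(\alpha_c^j-\gamma\nu\alpha_c^i,\quad\beta_c^j-\gamma\nu'\beta_c^i,\quad u_c^j-\gamma u_c^i+\gamma\kappa\alpha_c^i+\gamma\kappa'\beta_c^i\big).$$

A coefficient decreases only if it is positive in $\pi^i$, and then it is also positive in $\pi^j$. So all coefficients remain nonnegative for small $\gamma$. The equations (1) are preserved by linearity, and no left-hand side in (8) increases. We have thus obtained a $j$-plan.

Compared with $\pi^j$, its efficiency is lower by $\gamma\operatorname{eff}(\pi^i)\le\gamma v_i\le\gamma2^{-n}v_j$. Its weight is lower by at least $\gamma(\operatorname{wt}_i(\pi^i)-E_i)$. Indeed, the landmark terms of expiring cells do not increase, and every other term falls by $\gamma$ times the corresponding term of $\operatorname{wt}_i(\pi^i)$. Optimality of $\pi^j$ implies
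$$t\big(\operatorname{wt}_i(\pi^i)-E_i\big)\le2^{-n}\theta_jv_j. \tag{10}$$
By (9) and (10), the class contributes at most $21tW+2^{-n}\sum_{j\text{ in the class}}\theta_jv_j$ to $t\sum_j\operatorname{wt}_j(\pi^j)$. Summing over the classes proves the lemma. $\square$

Using the maximizers for $t$ as candidates for $2t$ gives $\Phi(2t)\ge\Phi(t)-t\sum_j\operatorname{wt}_j(\pi^j)$. Apply Lemma 9 with $t=2^{-a}$ and $n=a+1$ for $a=1,2,\dots$, and telescope. By continuity at 0,
$$\Phi(1)\ge\Theta-21\cdot16^mW\sum_{a\ge1}(a+1)2^{-a}-\Theta\sum_{a\ge1}2^{-a-1}=\Theta/2-KW.$$
This proves (6), and hence Theorem 3. $\square$

### A.4 Proof of Corollary 4

Let $\ell$ be optimal for $k_j$. The vectors $\lambda\in\mathbb R^m_{\ge0}$ for which $(\lambda_c\ell_c)_c$ is fair form a cone defined by $2q$ equations. Its extreme rays have at most $2q+1$ nonzero coordinates. By Carathéodory's theorem, the all-ones vector is a sum of at most $m$ vectors on these rays. Hence some fair allocation $\ell'\le\ell$ has efficiency at least $\mathrm{OPT}(k_j)/m$ and is supported on a set $C_j$ of $2q+1$ cells.

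Repeat the proof of Theorem 3 with $\ell'$ in place of the optimal allocation and with $v_j$ divided by $m$. Restrict $Q_j$, the signs, and the $j$-plans to the cells of $C_j$, and require indices in the same class to have the same $C_j$. The factor $16^m$ in Lemma 9 and in $K$ becomes $\binom m{2q+1}16^{2q+1}$, which gives the stated bound.

The asymptotic claims follow because $m\le2^q$ in general and $m\le q^a$ for $a$ attributes. If $m<2q+1$, Theorem 3 applies directly. $\square$

## B Lower Bounds

Both constructions use the following lemma, which holds for any number of outcome types.

**Lemma 10.** *Let $N\ge2$, and let $v_1,\dots,v_N>0$ satisfy $v_{j+1}=N^2v_j$. Suppose that $v,a,b$ are linear functions of a fair allocation, with $v$ a positive multiple of its efficiency, and that $k_1<\dots<k_N$ are budgets such that*

*(i) every fair allocation has $a,b\ge0$ and $v^2\le ab$;*

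*(ii) every fair allocation of cardinality $k_j$ has $a\le2$ and $b\le2v_j^2$;*

*(iii) some fair allocation of cardinality $k_j$ has $v=v_j$.*

*Then the price is at least $\sqrt N/3$.*

*Proof.* Suppose that a monotone rule achieves ratio $\rho$. Let $\ell^j$ be its allocation at $k_j$, and let $\ell^0:=0$. The hypotheses give $v_j/\rho\le v(\ell^j)\le2v_j$.

By monotonicity, $\Delta^j:=\ell^j-\ell^{j-1}$ is itself a fair allocation. With $\gamma:=1/\rho-2/N^2$, it satisfies $v(\Delta^j)\ge\gamma v_j$ and $b(\Delta^j)\le2v_j^2$. If $\gamma>0$, then (i) gives $a(\Delta^j)\ge\gamma^2/2$, so $2\ge a(\ell^N)\ge N\gamma^2/2$. In either case,
$$1/\rho\le2/\sqrt N+2/N^2\le3/\sqrt N.\qquad\square$$

### B.1 Proof of Theorem 5

**A small linear system.** Let $N:=2^h$ and $\tau_i:=N^{2^{i-1}}$. Put $v_j:=N^{2j-1-N}$ for $1\le j\le N$, and let $G:=N^N$ and $H:=2Gv_N^2$. A *solution* is a nonnegative assignment to the variables $v,a_i,b_i,s_i,t_i,r,r',y$ such that
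$$a_0=v,\qquad b_0=v,$$
$$a_i=\frac{a_{i-1}}{\tau_i}+s_i,\qquad b_i=\frac{a_{i-1}}{\tau_i}+t_i,\qquad\tau_ib_{i-1}=\frac{a_{i-1}}{\tau_i}+s_i+t_i\qquad(1\le i\le h),$$
$$a_h=r+r',\qquad y=Gb_h+Hr'.$$
Since $a_ib_i=a_{i-1}b_{i-1}+s_it_i$, every solution satisfies $v^2\le a_hb_h$.

Suppose that $(a_{i-1},b_{i-1})=v\,(N^{-f},N^f)$ with $|f|<2^{i-1}$ and $v>0$. Choosing $s_i=0$ or $t_i=0$ gives a pair $(a_i,b_i)$ of the same form, with exponent $f+2^{i-1}$ or its negative. The other of $s_i,t_i$ is then positive. The $2^h$ sequences of choices produce each odd exponent between $-N$ and $N$ exactly once. So for every $j$ there is a solution $\lambda^j$ with
$$v=v_j,\qquad a_h=r=1,\qquad r'=0,\qquad b_h=v_j^2,\qquad y=Gv_j^2.$$

Obtain $\bar\lambda$ from $\sum_j\lambda^j$ by setting $r:=1$ and $r':=N-1$ and increasing $y$ by $H(N-1)$. This is a solution with all coordinates positive, and $\bar\lambda\ge\lambda^j$ for all $j$. Let $\bar v$ and $\bar y$ be its values of $v$ and $y$.

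**From solutions to flows.** Write the system as $A\lambda=0$. It has $3h+4$ equations and $10h+10$ nonzero coefficients. Give the variable $v$ and the last equation the scale $\eta=1$. Give all other variables and equations the scale $\eta=\epsilon$, for a small rational $\epsilon>0$. We build a directed graph that carries a positive and a negative commodity.

- Each equation $E$ has two nodes, $E^0$ and $E^1$.
- Each nonzero coefficient $A_{EV}$ has a *mixed arc* between two new nodes. It carries $\eta_V\lambda_V$ units of positive flow and $\eta_E|A_{EV}|\lambda_V$ units of negative flow.
- Two arcs carrying only this negative flow extend the mixed arc to a path. The path runs from $E^0$ to $E^1$ if $A_{EV}>0$, and from $E^1$ to $E^0$ otherwise.
- For each variable $V$, arcs carrying only the positive flow $\eta_V\lambda_V$ join the mixed arcs of $V$ into a directed cycle.

The graph has $n:=26h+28$ nodes and $40h+40$ arcs, with no loops and at most one arc for each ordered pair of nodes.

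Among nonnegative flows with the prescribed ratio of commodities on each arc, those that conserve both commodities are exactly the flows of solutions. Indeed, conservation of positive flow defines one value $\lambda_V$ on each cycle, and conservation of negative flow then amounts to $A\lambda=0$.

Let $F_u^+(\lambda)$ and $F_u^-(\lambda)$ be the amounts passing through node $u$. Choose $\epsilon$ small enough that
$$F_u^+(\lambda)\le v(\lambda)\quad\text{and}\quad F_u^-(\lambda)\le y(\lambda) \tag{11}$$
for all nodes $u$ and each of the finitely many solutions $\lambda^j$ and $\bar\lambda-\lambda^j$. This is possible because these solutions have $v,y>0$, and the flows of scale 1 satisfy (11) automatically. By addition, (11) also holds for $\bar\lambda$.

**From flows to allocations.** The two attributes are *row* and *column*, and each takes the $n$ nodes as values. An arc $(u,u')$ becomes the cell in row $u$ and column $u'$. This cell has a single bucket, whose numbers of positive and negative agents are the arc's flows under $\bar\lambda$. The diagonal cell $(u,u)$ has $\bar v-F_u^+(\bar\lambda)$ agents with $p=1$ and $\bar y-F_u^-(\bar\lambda)$ agents with $p=0$. We omit empty buckets and cells. All counts are rational, and multiplying them by a common denominator would make them integers without changing the price.

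Every row and every column has $\bar v$ positive and $\bar y$ negative agents. An allocation is therefore fair if and only if all rows and columns have the same total yield. Comparing row $u$ with column $u$ shows that a fair allocation conserves both commodities at $u$. It thus determines, linearly, a solution $\lambda\le\bar\lambda$.

At a node on the cycle of $v$, the diagonal cell has no positive agents. At node $E^0$ of the last equation, it has no negative agents. Hence the common yield is $(v(\lambda),y(\lambda))$. The allocation has efficiency $nv$ and cardinality $n(v+y)$.

Conversely, each $\lambda^j$ comes from a fair allocation. Allocate its flow on the arcs, and give the two buckets of cell $(u,u)$ the amounts $v(\lambda^j)-F_u^+(\lambda^j)$ and $y(\lambda^j)-F_u^-(\lambda^j)$. These amounts are nonnegative by (11) for $\lambda^j$, and they fit in the buckets by (11) for $\bar\lambda-\lambda^j$.

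Finally, apply Lemma 10 with $a:=a_h$, $b:=b_h$, and $k_j:=n(v_j+Gv_j^2)$. We have verified (i) and (iii). Since $Gv_j\ge1$, a fair allocation of cardinality $k_j$ has $y\le2Gv_j^2$. The last equation then gives $b_h\le2v_j^2$ and $r'\le1$. As $\lambda\le\bar\lambda$ implies $r\le1$, we get $a_h\le2$, which is (ii). The instance has $2n=52h+56$ groups and at most $n+40h+40=66h+68$ cells. $\square$

### B.2 Proof of Proposition 6

Describe a bucket by its numbers of agents of the three types, with the positive type first. For $N\ge2$, let $v_j:=N^{2j}$ and $H:=2Nv_N^2$.

- Group 1 has the buckets $(v_j,1,v_j^2)$ for $1\le j\le N$, and the bucket $(0,0,H)$.
- Group 2 has the buckets $(\sum_jv_j,0,0)$, $(0,1,0)$, $(0,0,\sum_jv_j^2)$, and $(0,N-1,H)$.

The two groups have the same totals, so an allocation is fair exactly when both receive the same triple $(v,a,b)$. We apply Lemma 10 with $k_j:=2(v_j+1+v_j^2)$.

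The Cauchy–Schwarz inequality in Group 1 gives (i). At cardinality $k_j$, we have $b\le v_j+1+v_j^2\le2v_j^2$, and Group 2 then gives $a\le1+(N-1)b/H\le2$. This is (ii). For (iii), fill the $j$th bucket of Group 1 and match its triple using the first three buckets of Group 2. The price is therefore at least $\sqrt N/3$, and $N$ is arbitrary. $\square$
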